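# Minimum width of quantum neural networks based on swap test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical neuron can strengthen a weak signal with a large weight. The quantum neuron of Zhao *et al.* has no such freedom, because its weight is a normalized product state. In this work we ask how wide a network of these neurons must be when its depth is unrestricted. For real states and $s$ output qubits, we prove that exactly $4s+1$ neurons per layer are needed to fit all finite training sets with labels in a fixed open set, whatever the number of input qubits. For one output qubit we find the exact separation of outputs that survives at infinite depth. It is zero up to width four and about $32^\circ$ at width five. With complex weights, the threshold for separating two classes falls from five to two. The optimal mean square loss at width $p$ is then $(1+o(1))\pi^4/(16p^3)$ on every balanced binary training set.

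## I. Introduction

Deep classical networks are universal even when they are narrow. Hanin and Sellke proved in 2017 that ReLU networks of width $d+s$ approximate all continuous maps from compact subsets of $\mathbb R^d$ to $\mathbb R^s$ [1]. The minimum width has since been studied for other activations and norms [2,3], through topological obstructions [4], and for constrained networks with 1-Lipschitz targets [5].

Several quantum networks obtain their inner products from the swap test. Ref. [6] uses it to build a multilayer perceptron; Ref. [7] combines swap tests into a two-layer network; Ref. [8] shows that this two-layer network cannot learn parity, and proposes product modules whose universality it leaves open.

Zhao, Zhang, Shao, Wu, Guo and Guo [9] introduced a network in which every neuron emits one qubit, and the next layer compares the tensor product of these qubits with product weight states. They gave circuits and a training procedure. To our knowledge, it has not been asked which labelings this network can reproduce. The classical constructions do not transfer directly, since the network has neither biases nor adjustable weight norms.

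We start from the observation that a real neuron returns half of a spherical distance. Lengths are therefore halved at each layer, and can be restored only by spreading the signal over several neurons. We show that four neurons per output qubit are not enough, and that one further neuron in each layer is. The minimum width is thus $4s+1$, whereas ReLU networks fit finite training sets at width $s+1$. Complex weights provide a stronger mechanism, because the phases of the qubits in a layer add up. We determine the leading term of the loss that this mechanism achieves.

Some of our tools are borrowed. Linearizing neurons near a point is used in Ref. [2], and our rescaled iterates follow Koenigs and Poincaré [10]. The lower bound starts from the covering method of Douady and Oesterlé [11] and is related to Yomdin's quantitative Sard theorem [12]. That method assumes smooth maps that strictly contract volume, and both assumptions fail at width $4s$. A similar balance between signal decay and fan-in occurs in noisy circuits [13].

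The rest of the paper is arranged as follows. In Section II we recall the network and express it through distances. In Section III we determine the minimum width for real weights. Section IV treats one output qubit, and Section V treats complex weights. Section VI applies the results to the checkerboard task, and Section VII concludes. The proofs are in Appendices A–D.

**Notation.** States are unit vectors, not rays, and $\angle(x,x')=\arccos\mathrm{Re}\langle x|x'\rangle$ is the spherical metric. We write $\|\cdot\|$ for the Euclidean or operator norm, $|E|$ for Lebesgue measure in $\mathbb R^s$, and $\mathbf e_j$ for the coordinate vectors. Balls are closed and have positive radius. A power of a map denotes an iterate. The letters $C,c$ in estimates denote positive constants whose values may change.

## II. The quantum neuron as a distance function

### A. Definition of the network

A neuron with weight $|w\rangle$, a product state, sends $|z\rangle$ to $f(\langle z|w\rangle)$. With $u=\arcsin\mathrm{Re}\,a$ and $v=\arcsin\mathrm{Im}\,a$, the activation of Ref. [9] is

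$$f(a)=\cos\left(\tfrac\pi4+\tfrac u2\right)e^{-iv/2}|0\rangle+\sin\left(\tfrac\pi4+\tfrac u2\right)e^{iv/2}|1\rangle .\tag{1}$$

The first layer receives the $n$-qubit input. Each later layer receives the tensor product of the outputs of the preceding one. The last layer has $s$ neurons. The *depth* $K$ is the number of layers, and the *width* is the largest size of a hidden layer. We study this ideal network, which the circuits of Ref. [9] approximate.

For $a=\langle z|w\rangle$ we have

$$u=\tfrac\pi2-\angle(z,w),\qquad v=\tfrac\pi2-\angle(z,-iw),\qquad |u|+|v|\le\tfrac\pi2 .\tag{2}$$

Equation (1) also gives

$$\langle f(a)|f(a')\rangle=\cos\tfrac{u'-u}2\cos\tfrac{v'-v}2+i\sin\tfrac{u+u'}2\sin\tfrac{v'-v}2 .\tag{3}$$

### B. Real networks

We call a network *real* if its inputs and weights are real. Put $|e(y)\rangle=\sin y|0\rangle+\cos y|1\rangle$. A real neuron outputs $|e(y)\rangle$ with $y=\frac12\angle(z,w)\in[0,\pi/2]$. We describe outputs and labels by these angles.

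On the input $\bigotimes_i|e(y_i)\rangle$, the neuron with weight $\bigotimes_i|e(w_i)\rangle$ returns

$$N_w(y)=\frac12\arccos\prod_{i=1}^m\cos(y_i-w_i).\tag{4}$$

Every layer after the first is a map whose components have this form. We call it a *layer map*.

## III. Minimum width for real weights

### A. The admissible labels

Some restriction on the labels is unavoidable, even with complex weights. Suppose each of the $2^s$ computational basis states occurs once as a label. Encode it by $b\in\{\pm1\}^s$, with $+1$ for $|1\rangle$, and let $z_b$ be the corresponding input to the last layer.

Measuring output $j$ gives the correct bit with probability $(1+b_j\mathrm{Re}\langle z_b|w_j\rangle)/2$. Moreover,

$$\sum_jb_j\mathrm{Re}\langle z_b|w_j\rangle\le\Big\|\sum_jb_jw_j\Big\|,$$

and the mean square of the right side over $b$ is $s$. The average success probability is therefore at most $\frac12+\frac1{2\sqrt s}$, at every width and depth. This is the argument used for random access codes in Ref. [14].

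We accordingly ask for universality with labels in some fixed ball. The inputs enter through one parameter.

**Definition 1.** A set $X$ of real states is *resolved by $d$ states* if there are orthonormal real product states $b_1,\dots,b_d$ such that $x\mapsto(\langle x|b_j\rangle)_{j\le d}$ is injective on $X$.

**Example.** A finite set is resolved by one state. Indeed, product states span the space, so $\langle x-x'|b\rangle$ is a nonzero analytic function of the angles of $b$ whenever $x\ne x'$. The whole real sphere is resolved by $2^n$ states. The product states with nonnegative amplitudes are resolved by $n+1$ states, namely $|+\rangle^{\otimes n}$ and the states obtained by changing one factor to $|-\rangle$.

### B. The threshold

**Theorem 1.** Let $s\ge1$.

(1) There is a ball $B\subset[0,\pi/2]^s$, depending only on $s$, with the following property. If a compact set $X$ is resolved by $d$ states, then every continuous $g:X\to B$ is a uniform limit of real networks of width at most $\max\{4s+1,d+s\}$.

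(2) Let $X$ be any infinite set of real $n$-qubit states and $B\subset[0,\pi/2]^s$ any ball. There are $\epsilon>0$ and a finite subset of $X$, labeled by points of $B$, on which every real network of width at most $4s$ has maximum error at least $\epsilon$.

Thus the minimum width for finite training sets is $4s+1$ for every $n$. The same value holds for uniform approximation on any infinite compact set with $d\le3s+1$.

The construction for part (1), given in Appendix A, has three steps.

**Step 1.** Contract the inputs injectively to a very small scale.

**Step 2.** Compute a very small copy of the target. At this scale the neurons can imitate a ReLU network.

**Step 3.** Enlarge the copy. A layer of $p$ neurons can expand $s$ directions simultaneously by any factor below $\sqrt{p/4s}$.

For part (2), we show in Appendix B that at width $4s$ the measure of the set of possible outputs tends to zero with the depth. A bound on the Jacobian alone does not imply this, since the hidden layers have dimension larger than $s$.

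## IV. Networks with one output qubit

For $s=1$ we can replace the small ball by an interval of optimal length. Define

$$T_p(y)=\tfrac12\arccos(\cos^py),\qquad 0\le y\le\tfrac\pi2 .$$

Let $\Delta_p=0$ for $p\le4$. For $p\ge5$, let $\Delta_p$ be the unique solution in $(0,\pi/4)$ of

$$\cos2\Delta_p=\cos^p\Delta_p .\tag{5}$$

**Theorem 2.** (1) Any two output angles of a real network of depth $K$ and width at most $p$ differ by at most $T_p^{K-1}(\pi/2)$. This bound decreases to $\Delta_p$ as $K\to\infty$.

(2) Let $X$ be compact and resolved by $d$ states, and let $p\ge\max\{5,d+1\}$. Every continuous $g:X\to[0,\Delta_p]$ is a uniform limit of real networks of width at most $p$ whose depths tend to infinity.

The proof is in Appendix C. Under the hypotheses of part (2), and up to a fixed rotation of the output qubit, the infinite-depth limits are exactly the continuous functions with $\max g-\min g\le\Delta_p$.

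Numerically, $\Delta_5\approx32.0^\circ$, $\Delta_6\approx38.2^\circ$ and $\Delta_8\approx42.5^\circ$, while $\Delta_p\to45^\circ$. For $p\le3$ the outputs merge exponentially fast. For $p=4$ their trace distance is at most $\sqrt{2/(K+1)}$.

## V. Complex weights and the training loss

We now allow arbitrary inputs and weights, and take $s=1$. A *binary training set* consists of states $x^1,\dots,x^q\in\mathbb C^{2^n}$, no two proportional, with labels $|d^i\rangle\in\{|0\rangle,|1\rangle\}$. Both labels must occur, and the set is *balanced* if they occur equally often. The loss of Ref. [9], for outputs $|z^i\rangle$, is

$$\mathcal L=\frac1q\sum_{i=1}^q\big\||z^i\rangle-|d^i\rangle\big\|^2 .$$

Let $\mathcal L_p$ be its infimum over networks of width at most $p$ with at least one hidden layer.

**Theorem 3.** (1) At width one and depth $K$, any two outputs are at spherical distance at most $2^{-K/2}\pi$.

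(2) There is an absolute constant $c>0$ such that every binary training set admits a network of width two which is constant on each class and whose two outputs have trace distance at least $c$.

(3) For a balanced binary training set, $\mathcal L_p>0$ for every $p$. As $p\to\infty$,

$$\mathcal L_p=(1+o(1))\frac{\pi^4}{16p^3},$$

uniformly in $n$ and in the training set. In contrast, every real network with a hidden layer has $\mathcal L\ge2-2\cos(\pi/8)>0.152$.

The proof is in Appendix D. Zero loss would require the last hidden layer to hold opposite vectors on the two classes. Real hidden states have nonnegative overlap. Complex ones can be nearly opposite, with each qubit contributing a phase $\pi/p$ and an infidelity of about $(\pi/p)^4$.

## VI. Application: the checkerboard task

The experiment of Ref. [9] classifies real two-qubit product states according to a checkerboard pattern. With two hidden layers of eight neurons, the reported loss settles near $0.23$. Theorem 3 shows that a positive floor is built into this architecture, although it does not identify $0.23$ as the optimum.

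Theorem 2 applies with $d=4$. Real networks of width five can give the two colors outputs almost $\Delta_5$ apart, outside arbitrarily thin strips around the edges of the squares. At width four, every hidden layer is 1-Lipschitz. Nearby inputs on opposite sides of an edge then have nearly identical outputs at every depth.

## VII. Conclusions

The minimum width of the real swap-test network is $4s+1$. For one output, equation (5) gives the exact separation available at infinite depth. Complex weights separate two classes already at width two, and they reduce the optimal loss from a constant to order $p^{-3}$.

These results concern representation. We have not optimized the depth or the precision of phase estimation, and we make no claim about gradient descent. The exact width remains open for complex networks with several outputs, and for uniform approximation when $d>3s+1$.

## Appendix A: The proof of Theorem 1(1)

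**Lemma 1.** Let $Z_w=w+\pi\mathbb Z^m$.

(1) $N_w$ is $\frac12$-Lipschitz, $N_{w+b}(y+b)=N_w(y)$, and $N_0(y)=\frac12\|y\|+o(\|y\|)$.

(2) Off $Z_w$, the function $N_w$ is smooth and its Hessian has norm at most $C_m/\mathrm{dist}(y,Z_w)$. Its gradient has norm $\frac12$ only if it is parallel to a coordinate axis.

(3) Every vector of norm less than $\frac12$ with at least two nonzero entries equals $\nabla N_w(0)$ for some $w$ with $0\notin Z_w$.

*Proof.* Put $t=y-w$ and $a=\prod_i\cos t_i$, so that $\nabla N_w=-\nabla a/(2\sqrt{1-a^2})$. Consider independent events of probabilities $\sin^2t_i$. Then $\|\nabla a\|^2$ is the probability that exactly one occurs, and $1-a^2$ is the probability that at least one occurs. Hence $\|\nabla N_w\|\le\frac12$, with equality only if a single $\sin t_i$ is nonzero.

A second differentiation bounds the Hessian by $C_m/\sqrt{1-a^2}$, and $1-a^2\ge\max_i\sin^2t_i$. This proves (2) and the Lipschitz bound. The rest of (1) follows from (4).

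For (3), let $\nu$ be a unit vector with at least two nonzero entries, and take $w_i=-\arctan(\lambda\nu_i)$ with $\lambda>0$. Then

$$\nabla N_w(0)=\frac{\lambda}{2}\Big(\prod_i(1+\lambda^2\nu_i^2)-1\Big)^{-1/2}\nu .$$

The coefficient tends to $\frac12$ as $\lambda\to0$ and to $0$ as $\lambda\to\infty$. ∎

Fix $p=\max\{4s+1,d+s\}$. Call a continuous map $h:X\to\mathbb R^m$, with $m\le p$, *attainable* if there are real networks $Y_k$ of width at most $p$ and constant vectors $c_k$ such that

$$2^k(Y_k-c_k)\to h\quad\text{uniformly on }X.$$

Attainability is preserved by adding constants, by doubling (shift the index $k$), and by uniform limits (take a diagonal sequence).

**Lemma 2.** Affine images of attainable maps, in dimension at most $p$, are attainable. Every continuous map $X\to\mathbb R^s$ is attainable.

*Proof.* **Step 1: affine maps.** Let $h$ be attainable. By repeating a neuron we may assume $m\ge2$. Suppose the rows of $A$ are as in Lemma 1(3), with corresponding weights $w^{(j)}$. Appending a layer with weights $c_k+w^{(j)}$ shows that $Ah$ is attainable. Doubling and taking limits give every matrix $A$.

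**Step 2: ReLU.** We have $N_{-\pi\mathbf e_j/2}(y)=\pi/4+S(y)_j$, where

$$S(y)_j=\tfrac12\arcsin\Big(\sin y_j\prod_{i\ne j}\cos y_i\Big),\qquad DS(0)=\tfrac12I .$$

Append the weights $c_k-\pi\mathbf e_j/2$ for $j<m$, and the weight $c_k$. This attains $\frac12(h_1,\dots,h_{m-1},\|h\|)$. Apply this operation to $(\delta h_1,\dots,\delta h_{m-1},h_m)$, undo the scalings, and let $\delta\to0$. We attain $(h_1,\dots,h_{m-1},|h_m|)$.

If $h_m\ge-M$ with $M>0$, apply the folds $t\mapsto|t+b|-b$ for $b=M/2,M/4,\dots,M/2^j$. They fix $[0,\infty)$ and send $[-M,0]$ into $[-M/2^j,0]$. Hence any coordinate can be replaced by its positive part.

**Step 3: an injective map.** Use the weights $-b_j$ in the first layer. Its angles are $\pi/4+\eta_j$, where $\eta_j=\frac12\arcsin\langle x|b_j\rangle$. Bessel's inequality gives $\sum_j\sin^22\eta_j\le1$, so $\eta$ lies in

$$\Omega=\Big\{\eta\in[-\tfrac\pi4,\tfrac\pi4]^d:\ \sum_j\sin^2\eta_j\le\tfrac12\Big\}.$$

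Further layers can apply $S$ to $\eta$. Since $|S(\eta)_j|\le|\eta_j|/2$, they preserve $\Omega$.

The map $S$ is injective on $\Omega$. To see this, put $\tau_j=\tan\eta_j$, so that $\sin2S(\eta)_j=\tau_j\prod_i(1+\tau_i^2)^{-1/2}$. This map preserves each ray in the variable $\tau$. Along a ray, the derivative of the logarithm of its norm with respect to $\log\|\tau\|$ is $1-\sum_i\sin^2\eta_i>0$.

On $[-\pi/4,\pi/4]^d$ we have $\|2DS(\eta)-I\|\le C\|\eta\|$. Successive maps $2^kS^k$ therefore differ by $O(2^{-k})$ and converge uniformly. For two distinct points of $\Omega$, the distances $\delta_k$ between their images are positive and satisfy $\delta_{k+1}\ge(1-C2^{-k})\delta_k$. So the limit is injective, and we obtain an injective attainable map $h_0:X\to\mathbb R^d$.

**Step 4.** By Ref. [1], every continuous map from a compact subset of $\mathbb R^d$ to $\mathbb R^s$ is a uniform limit of ReLU networks of width $d+s$. Every continuous map on $X$ factors continuously through $h_0$. Steps 1 and 2 now finish the proof. ∎

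*Proof of Theorem 1(1).* Put $P=4s+1$. Let $\Pi$ be an orthogonal projection of rank $s$ on $\mathbb R^P$ whose diagonal entries all equal $s/P$. For example, project onto the sines and cosines of frequencies $1,\dots,\lfloor s/2\rfloor$ on $\mathbb Z/P$, together with the constants if $s$ is odd. Write $\Pi=UU^T$ with $U^TU=I_s$.

Choose an integer $\ell\ge1$ such that $\mu=2^{1/\ell}<\sqrt{P/4s}$. The rows of $\mu\Pi$ have norm $\mu\sqrt{s/P}<\frac12$. These rows and those of $U^T$ are nonzero vectors in the range of $\Pi$, which contains no coordinate vector.

Lemma 1(3) thus gives layer maps $\Phi$ and $O$, smooth near $0$, with $D\Phi(0)=\mu\Pi$ and $DO(0)=U^T/4$. Subtract a constant so that $\Phi(0)=0$. This constant is absorbed by shifting the weights of the following layer.

Set $\Psi_k(y)=\Phi^{\ell k}(2^{-k}y)$. Near $0$,

$$\|D\Phi(y)-\mu\Pi\|\le C\|y\|,\qquad\|\Phi(y)\|\le\mu\|y\|e^{C\|y\|}.$$

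Let $\|y\|\le2r$ with $r$ small, and put $y_j=\Phi^j(2^{-k}y)$. Induction gives $\|y_j\|\le2\mu^{j-\ell k}\|y\|$ for $j\le\ell k$, since the preceding terms have total norm at most $4r/(\mu-1)$. The chain rule then gives

$$\|D\Psi_k(y)-\Pi\|\le e^{4Cr/(\mu-1)}-1\qquad(k\ge1).$$

For small $r$, the maps $O\circ\Psi_k$ are consequently uniformly Lipschitz on $\|y\|\le2r$. Also, $H_k(\zeta)=O(\Psi_k(U\zeta))$ satisfies $\|4DH_k-I\|\le\frac12$ on $\|\zeta\|\le r$.

A subsequence converges uniformly to a map $H$ for which $4H-\mathrm{id}$ is $\frac12$-Lipschitz. By the contraction principle, $H$ has a continuous right inverse on the ball $B$ of radius $r/8$ about $O(0)$.

Given $g:X\to B$, Lemma 2 shows that $h=UH^{-1}\circ g$ is attainable. Append $\ell k$ copies of $\Phi$ and then $O$ to $Y_k$, absorbing $c_k$ into the weights. The output is $O(\Psi_k(h+o(1)))$, which tends uniformly to $g$ along the subsequence. ∎

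## Appendix B: The proof of Theorem 1(2)

In this appendix $p=4s$, and constants depend only on $s$. A *chain* is a composition of layer maps, all of whose dimensions are at most $p$. Its domain is a cube $[0,\pi/2]^m$. We embed all these spaces in $\mathbb R^p$ and pad Jacobians with zeros.

The *singular set* of a layer is the union of its lattices $Z_w$. For every $\delta>0$, the points of the cube within distance $\delta$ of this set lie in $C$ balls of radius $\delta$.

Let $\omega_j(A)=\sigma_1\cdots\sigma_j$ be the product of the $j$ largest singular values of $A$, with $\omega_0=1$. It is submultiplicative. Each layer is $\sqrt s$-Lipschitz, and its Jacobian satisfies $\sum_i\sigma_i^2\le p/4=s$.

For a product $A$ of $L$ such Jacobians, the arithmetic–geometric mean inequality gives $\omega_j(A)\le(s/j)^{jL/2}$. Put $\lambda=e^{-L/2}$. Since $j-s+j\log(s/j)<0$ for $j\ne s$,

$$\omega_s(A)\le1,\qquad\lambda^{s-j}\omega_j(A)\le e^{-cL}\quad(0\le j\le p,\ j\ne s).\tag{B1}$$

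An *$(r,\theta)$-box*, where $0<\theta\le1$, is a congruent copy of $[0,r]^s\times[0,\theta r]^{p-s}$. The *cost* of $N$ such boxes is $Nr^s$. Flat boxes let us refine a cover with almost no increase in cost.

**Lemma 3.** Let $A$ satisfy (B1), and let $Q$ be an $(r,\theta)$-box. The $\theta'\lambda r/4$-neighborhood of $AQ$ has a cover by $(\lambda r,\theta')$-boxes of cost at most

$$\big[(1+C\theta)\,\omega_s(A)+C\theta'^{-p}e^{-cL}\big]r^s .\tag{B2}$$

*Proof.* Choose coordinates in which $Q$ is parallel to the axes and $A=\mathrm{diag}(\sigma_i)V$, with $V$ orthogonal. For a set of indices $I$, write $\alpha_I=\prod_{i\in I}(\sigma_i/\lambda)$.

In units of $\lambda r$, the projection of $AQ$ onto the first $s$ coordinates is a translate of $M[0,1]^p$ for an $s\times p$ matrix $M$. The number of unit grid cubes needed to cover its neighborhood is at most

$$\big|M[0,1]^p+[-2,2]^s\big|=\sum_{|I|=|J|}4^{s-|I|}\,|\det M_{IJ}| .$$

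This is the volume formula for a sum of segments. Minors of $V$ have modulus at most one, so $|\det M_{IJ}|\le\alpha_I$. There is an extra factor $\theta$ if $J$ contains an index above $s$. With $[s]=\{1,\dots,s\}$, the sum is therefore at most

$$(1+C\theta)\alpha_{[s]}+C\sum_{I\subsetneq[s]}\alpha_I .$$

For $i>s$, the $i$th coordinate of the neighborhood ranges over an interval of length at most $\sqrt p\,\sigma_ir+\theta'\lambda r/2$. Since $\lceil x+\frac12\rceil\le1+2x$ for $x\ge0$, it needs at most $1+C\sigma_i/(\theta'\lambda)$ intervals of length $\theta'\lambda r$.

Multiply these counts. Apart from $(1+C\theta)\alpha_{[s]}$, every term is at most $C\theta'^{-p}\alpha_I$ with $I\ne[s]$. If $|I|\ne s$, then $\lambda^s\alpha_I\le e^{-cL}$ by (B1). If $|I|=s$, then

$$\lambda^s\alpha_I\le\omega_{s-1}\sigma_{s+1}\le\sqrt{\omega_{s-1}\omega_{s+1}}\le e^{-cL}.$$

Multiplication by $(\lambda r)^s$ gives (B2). ∎

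**Lemma 4.** Let $G$ be a chain whose last layer has $s$ neurons.

(1) For every compact subset $E$ of its domain, $|G(E)|\le C(\operatorname{diam}E)^s$.

(2) The measure of the range of $G$ tends to zero as the number of layers tends to infinity, uniformly over all such chains.

*Proof.* **Step 1: one block.** Consider $L$ consecutive layers and a subset $E$ of their domain covered by $(r,\theta)$-boxes. Discard boxes missing $E$, and choose a base point of $E$ in each remaining box. Throughout the block, orbits starting from $E$ in the same box stay within $\rho=\sqrt p\,s^{L/2}r$ of each other.

Put $R=e^{C_1L}/\theta'$, with $C_1$ a large constant. Call a box *regular* if its base orbit enters every layer at distance at least $Rr$ from that layer's singular set.

We have $Rr\ge2\rho$. For a regular box, Lemma 1(2) bounds the Taylor remainder in each layer by $C\rho^2/(Rr)$. The whole block therefore differs from its linearization at the base point by at most

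$$CLs^{L/2}\rho^2/(Rr)\le\theta'\lambda r/4 .$$

So the image of the part of $E$ in this box can be covered at cost (B2), where $A$ is the Jacobian at the base point.

An orbit from any other box enters some layer within $2Rr$ of its singular set. The images of all these orbits lie in $CL$ balls of radius $4s^{L/2}Rr$. They can be covered by $(\lambda r,\theta')$-boxes at total cost at most

$$(e^L/\theta')^Cr^s .\tag{B3}$$

**Step 2: blocks of increasing length.** Any chain can be divided into blocks of lengths $L_1,\dots,L_k$, with $L_j=j$ for $j<k$ and $k\le L_k\le2k$. Start with one $(r_0,1)$-box, where $r_0=\operatorname{diam}E>0$. After block $j$, use boxes with

$$r_j=r_0e^{-(L_1+\cdots+L_j)/2},\qquad\theta_j=e^{-cj/(2p)},$$

where $c$ is the constant in (B1). By (B2) and (B3), the costs satisfy

$$V_j\le\big(1+Ce^{-cj/(2p)}\big)V_{j-1}+e^{Cj-sj(j-1)/4}r_0^s .$$

The product of the factors and the sum of the additive coefficients both converge. Hence $V_j\le Cr_0^s$ for all $j$. Each final box meets $\mathbb R^s$ in measure at most $Cr_k^s$, which proves (1).

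**Step 3: strict contraction.** Fix $\delta>0$. We claim that there is $\kappa<1$ such that $\omega_s(A'A)\le\kappa$ whenever $A,A'$ are layer Jacobians and $A'$ is taken at distance at least $\delta$ from its singular set.

Allow $A$ to be any matrix whose rows have norm at most $\frac12$. The pairs $(A,A')$ then form a compact set, by periodicity. It suffices to exclude $\omega_s(A'A)=1$.

That equality forces $\omega_s(A)=\omega_s(A')=1$. By the equality case of the arithmetic–geometric mean inequality, both matrices are partial isometries of rank $s$, and all their rows have norm $\frac12$. Moreover, $A'$ is isometric on the range $W$ of $A$, so its rows lie in $W$.

By Lemma 1(2), $W$ therefore contains a coordinate vector. But the projection $AA^T$ onto $W$ has all diagonal entries equal to $\frac14$. This contradiction proves the claim.

**Step 4: the last block.** Apply Step 2 to the whole cube and let $k\to\infty$. The cost before the last block is at most $C$. Group the layers of this block into $\lfloor L_k/2\rfloor$ disjoint consecutive pairs. Its nonregular boxes contribute $o(1)$ by (B3).

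Consider the regular boxes whose base orbits, in at least half of the pairs, enter the second layer at distance at least $\delta$ from its singular set. For these boxes, $\omega_s(A)\le\kappa^{\lfloor L_k/2\rfloor/2}$. By (B2), they contribute $o(1)$ in total.

In the last block $\rho\to0$. For large $k$, every orbit from a remaining box thus enters the second layer within $2\delta$ of its singular set in at least half of the pairs.

For pair $j$, let $F_j$ be the image at the output of the part of the cube within $2\delta$ of that singular set. Part (1) gives $|F_j|\le C\delta^s$. By Markov's inequality, the points belonging to at least half of the $F_j$ have measure at most $2C\delta^s$.

The range therefore has measure at most $2C\delta^s+o(1)$, uniformly in the chain. Letting $\delta\to0$ proves (2). ∎

*Proof of Theorem 1(2).* By Lemma 4, choose $K_0$ such that no chain of $K_0$ layers with $s$ outputs has a range containing $B$. These chains form a compact family, since there are finitely many architectures and the weights range over tori.

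The quantity $\max_{b\in B}\mathrm{dist}(b,\operatorname{range}G)$ is continuous and positive on this family. It is therefore at least $3\epsilon$ for some $\epsilon>0$. We may also assume that the radius of $B$ is at least $3\epsilon$.

Take a finite $\epsilon$-net of $B$ as the set of labels. A network of depth greater than $K_0$ ends with one of these chains, so it misses some label by at least $2\epsilon$.

Networks of depth at most $K_0$ have a common Lipschitz constant with respect to $\angle$. Since $X$ is infinite and the sphere is compact, we can assign the labels to distinct inputs so close together that the outputs of each such network have diameter at most $\epsilon$. The labels have diameter at least $4\epsilon$, so these networks also err by at least $\epsilon$. ∎

## Appendix C: The proof of Theorem 2

*Proof.* The map $T_p$ is strictly increasing. With $t=\cos y$, the difference $y-T_p(y)$ has the sign of $t^p-2t^2+1$.

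For $p\le4$ and $0\le t<1$, this polynomial is at least $(1-t^2)^2>0$. For $p\ge5$, it has at most two positive roots by Descartes' rule. It is positive at $0$, and it vanishes at $1$ with derivative $p-4>0$. It therefore has exactly one root in $(0,1)$, where it changes sign. In both cases, the iterates of every $y\in(0,\pi/2]$ converge monotonically to $\Delta_p$.

(1) Suppose that for two inputs all corresponding angles in a layer differ by at most $\delta\le\pi/2$. The two product states then have overlap at least $\cos^p\delta$. By the triangle inequality for $\angle$, corresponding angles in the next layer differ by at most $T_p(\delta)$. In the first layer we may take $\delta=\pi/2$.

The stated rates follow from $T_p(y)\le\sqrt p\,y/2$ and from the identity $\sin^2T_4(y)=\sin^2y-\frac12\sin^4y$. The latter shows that $1/\sin^2y$ increases by at least $\frac12$ at each iteration.

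(2) By approximation, we may assume $\max g<\Delta_p$. Choose an interval $[b,b+\delta]$ inside the ball of Theorem 1(1). For all large $k$ we have $T_p^k(\delta)>\max g$, so that theorem approximates $b+T_p^{-k}\circ g$.

Repeat the output neuron $p$ times and apply the weight $(b,\dots,b)$. This sends $y$ to $T_p(|y-b|)$. Doing the same $k-1$ more times with weight $0$ approximates $g$, and $k$ can be arbitrarily large. ∎

## Appendix D: The proof of Theorem 3

**Lemma 5.** Every binary training set admits a network of width two that sends the two classes to two distinct real states $|e(y)\rangle,|e(y')\rangle$.

*Proof.* Use two identical neurons with weight $w$, followed by one neuron with weight $|01\rangle$. By (1), the latter receives the real inner product $\frac12\sqrt{1-(\mathrm{Re}\langle x|w\rangle)^2}$.

For distinct training inputs, $\mathrm{Re}\langle x-x'|w\rangle$ and $\mathrm{Re}\langle x+x'|w\rangle$ are nonzero analytic functions on the connected manifold of product vectors of norm one. A generic $w$ therefore gives distinct angles to all inputs.

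A layer with one neuron can now apply the fold $y\mapsto\frac12|y-b|$. While at least three distinct angles remain, either the smallest or the largest shares its label with another angle. By symmetry, suppose it is the smallest. Fold at the midpoint between it and the next angle with the same label.

These two angles merge. Any other merger involves angles strictly between them, all of which have the opposite label. Repeating the operation leaves exactly two angles. ∎

*Proof of Theorem 3(1).* If two inputs to a neuron are at distance $\delta$, then $|u-u'|,|v-v'|\le\delta$ by (2). By (3), the outputs are at distance at most $\arccos\cos^2(\delta/2)=2T_2(\delta/2)\le\delta/\sqrt2$. ∎

*Proof of Theorem 3(2).* Start from Lemma 5. Suppose a neuron holds $z$ and $z'$ on the two classes, with $\angle(z,z')$ small and positive. Put

$$\gamma=\langle z'|z\rangle,\qquad\xi=\sqrt{1-|\gamma|^2},\qquad\tau=|\mathrm{Im}\,\gamma|+\xi/10>0 .$$

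By exchanging the classes, assume $\mathrm{Im}\,\gamma\ge0$. Choose a unit vector $z^\perp$ orthogonal to $z$ with $\langle z'|z^\perp\rangle=i\xi$, and set $b=(10z+z^\perp)/\sqrt{101}$.

Duplicate the neuron and apply the weight $e^{i\psi}b\otimes b$. The two inner products are

$$a=\tfrac{100}{101}e^{i\psi},\qquad a'=a(\gamma+i\xi/10)^2=a\big(1+2i\tau+O(\tau^2)\big).$$

Fix $\psi$ so that $(\mathrm{Re}\,a)^2=0.95$. Then $(\mathrm{Im}\,a)^2>0.03$ and $\cos^2u=0.05$. Up to $O(\tau^2)$,

$$u'-u=-\frac{2\tau\,\mathrm{Im}\,a}{\cos u},\qquad v'-v=\frac{2\tau\,\mathrm{Re}\,a}{\cos v}.$$

The imaginary part of the new overlap is given by (3). Its modulus is at most $\cos\frac{u'-u}2$ by (1). Therefore

$$\tau_{\rm new}\ge\Big[(\mathrm{Re}\,a)^2+\frac{|\mathrm{Im}\,a|}{10\cos u}\Big]\tau-O(\tau^2)\ge1.027\,\tau-O(\tau^2).$$

Thus there is an absolute $\epsilon_0>0$ such that $\tau_{\rm new}\ge1.02\,\tau$ whenever $\angle(z,z')\le\epsilon_0$. After finitely many layers, $\angle(z,z')>\epsilon_0$.

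Keep one copy of the last neuron and apply the weight $z$. By (1) and (2), the outputs have trace distance $\sin\frac12\angle(z,z')\ge\sin(\epsilon_0/2)$. ∎

*Proof of Theorem 3(3).* **Step 1: the lower bound.** Pair each input labeled $|1\rangle$ with one labeled $|0\rangle$. For one such pair, let $z,z'$ be the states of the last hidden layer and $w$ the output weight. Put $\kappa=\angle(z,-z')$.

By (1) and (2), the two losses are at least $2-2\cos\frac12\angle(z,w)$ and $2-2\cos\frac12\angle(-z',w)$. By convexity and the triangle inequality, their mean is at least

$$2-2\cos(\kappa/4).\tag{D1}$$

In a real network $\langle z|z'\rangle\ge0$, so $\kappa\ge\pi/2$. This proves the claim for real networks.

In general, write $\langle z|z'\rangle=\prod_j\gamma_j$, with one factor per neuron, and put $\beta_j=|v_j-v_j'|/2$. By (1), $\gamma_j$ is a nonnegative combination of $e^{\pm i\beta_j}$, so $|\arg\gamma_j|\le\beta_j$ when $\gamma_j\ne0$. By (2), $|u_j+u_j'|/2\le\pi/2-\beta_j$. Equation (3) then gives

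$$|\gamma_j|^2\le\cos^2\beta_j\,(1+\sin^2\beta_j)=1-\sin^4\beta_j .$$

Suppose $\kappa<\pi/2$. The number $-\prod_j\gamma_j$ has real part $\cos\kappa$ and modulus at most one. Its modulus is thus at least $\cos\kappa$, and its argument is at most $\kappa$ in absolute value. Hence

$$\sum_j\beta_j\ge\pi-\kappa,\qquad\sum_j\sin^4\beta_j\le-2\log\cos\kappa .\tag{D2}$$

Some $\beta_j$ is at least $\pi/(2p)$, so $\kappa$ has a positive lower bound depending only on $p$. This proves $\mathcal L_p>0$.

As $p\to\infty$, we may assume $\kappa\le10p^{-3/2}$, since $\pi^2<10$. Then (D2) forces $\max_j\beta_j\to0$, and Hölder's inequality gives

$$(1+o(1))\kappa^2\ge\sum_j\beta_j^4\ge(\pi-\kappa)^4/p^3 .$$

Substitution into (D1) proves the lower bound.

**Step 2: a conjugate pair.** Let $p$ be large. After Lemma 5, layers of $p$ identical neurons apply $T_p$ to the gap between the two angles. Since $\Delta_p\ge\Delta_5>\frac12$, the gap eventually exceeds $\frac12$. One fold then makes it any prescribed $2\theta\in(0,\frac14]$.

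In a suitable real orthonormal basis, the two states are $\cos\theta\,b_0\pm\sin\theta\,b_1$. The weight $\cos\theta\,b_0+i\sin\theta\,b_1$ gives the inner products $1-t\pm it$, where $t=\sin^2\theta$.

**Step 3: adding phases.** Suppose a neuron receives $a$ and $\bar a$ on the two classes, with $u,v>0$. By (3),

$$\langle f(\bar a)|f(a)\rangle=e^{i\phi}\cos\chi,\qquad\tan\phi=\tan v\sin u,\qquad\sin\chi=\sin v\cos u .$$

Let $b$ be the normalization of $e^{-i\phi/2}f(a)+e^{i\phi/2}f(\bar a)$. Repeat the neuron $p$ times and apply the weight $b^{\otimes p}$. The new inner products are

$$\cos^p(\chi/2)\,e^{\pm ip\phi/2}.\tag{D3}$$

We use this operation twice, starting with $t=\lambda/p^2$ and $\lambda\in[\pi,3\pi]$. All estimates are uniform in $\lambda$.

In the first use, $\phi_1\sim t$ and $\chi_1=O(p^{-3})$. The resulting pair has modulus $1-O(p^{-5})$ and arguments $\pm\alpha$, with $\alpha\sim\lambda/(2p)$. In the second use, $\sin v\sim\alpha$ and $\cos u\sim\alpha$, so $\phi_2\sim\alpha$ and $\chi_2\sim\alpha^2$.

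By the intermediate value theorem, choose $\lambda$ with $p\phi_2=\pi$. Then $\chi_2\sim\pi^2/p^2$. Multiplying the last weight by $i$ or $-i$ turns (D3) into $\pm\cos^p(\chi_2/2)$, with the positive sign on the class labeled $|1\rangle$. Every training input now has loss

$$2-2\cos T_p(\chi_2/2)\sim\frac{p\chi_2^2}{16}\sim\frac{\pi^4}{16p^3}.$$

This value does not depend on the training set. ∎
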